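# TWO-POINT QUASI-CONVEXLIKE CONDITIONS, ABSOLUTE RETRACTS AND NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f:X\times Y\to\mathbb R$ defines segments in $X$: the segment with ends $x_1,x_2$ consists of all $x$ with $f(x,\cdot)\le\max\{f(x_1,\cdot),f(x_2,\cdot)\}$. Let $X$ be metrizable, let the functions $f(\cdot,y)$ be continuous, and let one of them have compact sublevel sets. We prove that $X$ is an absolute retract if every segment with two distinct ends contains a point which is not an end of it. The same holds if $f$ is weak convexlike and no point of $X$ is dominated. Without any compactness, we prove that a complete metric space is an absolute retract if, for some fixed $\theta<1$, every finite intersection of open balls contains with $x_1,x_2$ a point within $\theta d(x_1,x_2)$ of both. No linear structure and no continuous choice of intermediate points is assumed. It follows that Schauder's theorem holds in compact metric spaces with normal structure, and that Nash's theorem holds for continuous games on compact metrizable spaces under purely ordinal two-point conditions.

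*Key words and phrases:* Weak convexlike, Absolute retract, Normal structure, Schauder's theorem, Nash equilibrium.

## 1. INTRODUCTION

In 1953, Fan showed that the minimax theorem does not depend on a linear structure. A function $f:X\times Y\to\mathbb R$ is *convexlike on $X$* if, given $x_1,x_2\in X$ and $\lambda\in[0,1]$, some $x_0\in X$ satisfies

$$f(x_0,y)\le\lambda f(x_1,y)+(1-\lambda)f(x_2,y)\tag{1.1}$$

for every $y\in Y$. Reversing the inequality defines *concavelike* functions.

**Theorem A.** [7]. *Let $X$ be a non-empty compact Hausdorff space and $Y$ a non-empty set. If $f$ is lower semicontinuous and convexlike on $X$, and concavelike on $Y$, then*
$$\min_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\min_{x\in X}f(x,y).$$

Kim and Kum [15] required (1.1) only on finite subsets of $Y$, and replaced compactness by a coercive condition. They also asked how such weak convexlike conditions can be combined with quasi-convexity.

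Behind their question lies a broader one: how much of the theory of convex sets follows from a condition on two points? Theorem A needs only a separation argument. The theorems of Schauder and Nash need topological information in every dimension, and Joó [11] showed that Nash's theorem fails for concavelike payoffs in general. Later work therefore put this information into the hypotheses. Forgó [8], Kim and Lee [16], and Kim and Kum [14] assume that $x_0$ can be chosen continuously, and Horvath [10] assumes that hulls are contractible. Van de Vel [25] obtains absolute retracts from connected convex sets, but under the Kakutani separation axiom.

The situation is similar when $f$ is a metric, in which case (1.1) is Takahashi's convexity [21]. Talman's Schauder type theorem [22] has a uniqueness hypothesis, and that of Ariza-Ruiz, Li and López-Acedo [1] assumes a continuity property of geodesics. Kell [12] proves contractibility when balls are strictly convex and the space is nearly uniformly convex.

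One classical fixed point theorem needs no hypothesis of this kind. A metric space has *normal structure* if every bounded intersection $A$ of closed balls with more than one point contains a point $z$ with $\sup_{x\in A}d(z,x)<\operatorname{diam}A$. It has *uniform normal structure* if this supremum can always be made at most $\theta\operatorname{diam}A$, with a fixed $\theta<1$. The following is a case of Penot's abstract form of Kirk's theorem.

**Theorem B.** [17, 19]. *Every nonexpansive self-map of a non-empty compact metric space with normal structure has a fixed point.*

Khamsi [13] proved the same for bounded complete spaces with uniform normal structure.

We show that two-point conditions of quasi-convex type already force the space to be an absolute retract. Theorem 1 treats coercive functions, and its convexity hypotheses involve only the order of the values of each $f(\cdot,y)$. Theorem 2 treats complete metric spaces, where the finite test sets of Kim and Kum give a real gain in generality. In particular, Theorem B holds for all continuous maps, and normal structure is needed only for hulls of pairs. Also, complete geodesic spaces with convex balls are absolute retracts, with no assumption on the continuity of geodesics. We know of no earlier proof that the spaces in these two classes are even contractible. Theorem 3 is the resulting equilibrium theorem, and three closing examples show the role of the hypotheses.

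## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are non-empty sets and $f:X\times Y\to\mathbb R$. Following [15], $f$ is *weak convexlike on $X$* if, given $x_1,x_2,\lambda$ and a finite set $F\subseteq Y$, some $x_0$ satisfies (1.1) for all $y\in F$.

Replacing the average in (1.1) by a maximum gives an empty condition, since $x_0=x_1$ satisfies it. Here are two ways to exclude this choice.

**Definition 1.** For $x_1,x_2\in X$, the *segment* $[x_1,x_2]$ is the set
$$\{x\in X\mid f(x,y)\le\max\{f(x_1,y),f(x_2,y)\}\ \text{ for all } y\in Y\}.$$
A point $a$ is an *end* of a segment $S$ if $S=[a,b]$ for some $b\in X$. The other points of $S$ are its *inner points*. A point $x$ is *dominated* if $[x,x]\ne\{x\}$, that is, if $f(x',\cdot)\le f(x,\cdot)$ for some $x'\neq x$.

**Definition 2.** The function $f$ is *weak upward on $X$* if, given $x_1,x_2\in X$ and a finite set $F\subseteq Y$, there is $x_0\in X$ with
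$$f(x_0,y)\le\max\{f(x_1,y),f(x_2,y)\}\quad\text{for all }y\in F,$$
the inequality being strict whenever $f(x_1,y)\ne f(x_2,y)$.

Definition 2 is Simons' upward condition [20], with finite test sets and without uniformity. Taking $\lambda=\frac12$ shows that every weak convexlike function is weak upward.

If $X$ is a convex subset of a Hausdorff locally convex space and the $f(\cdot,y)$ are the continuous linear functionals, then segments and ends have their usual meaning. On the other hand, segments can be trivial even for a weak convexlike function.

**Example 1.** Let $X=Y$ be the complete metric space of measurable subsets of $[0,1]$ modulo null sets, with $f(x,y)=d(x,y)=\mu(x\triangle y)$, where $\mu$ is Lebesgue measure. Let $x_1,x_2,\lambda$ and a finite set $F$ be given. Choose a set $E$ which occupies the fraction $\lambda$ of each atom of the finite algebra generated by $x_1,x_2$ and $F$. Then $x_0=(x_1\cap E)\cup(x_2\setminus E)$ gives equality in (1.1) on $F$. Thus $d$ is weak convexlike.

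If $x\in[x_1,x_2]$, testing with the complement of $x$ gives $1\le\max_i\,(1-d(x,x_i))$. Hence $[x_1,x_2]=\{x_1,x_2\}$.

A non-empty metrizable space $W$ is an *absolute retract* (AR) if every continuous map into $W$ from a closed subset of a metric space extends continuously to that space. An AR is contractible, and each of its continuous self-maps with relatively compact range has a fixed point [9]. A non-empty space is *homotopically trivial* if every continuous map into it from the boundary of a simplex extends continuously to the simplex.

By an *$\cap$-base* of a space we mean a base of open sets which contains the whole space and is closed under finite intersections. For an $\cap$-base $\mathcal B$ and $W\in\mathcal B$, put $\mathcal B_W=\{U\in\mathcal B\mid U\subseteq W\}$.

The next criterion is known; see [23], and [24] for its use with intersections of balls. We include a proof by Dugundji's method [5].

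**Lemma 1.** *Let $W$ be a non-empty metric space with an $\cap$-base $\mathcal B$ whose non-empty members are homotopically trivial. Then $W$ is an AR.*

*Proof.* Let $A$ be a non-empty closed subset of a metric space $(M,e)$, and let $g:A\to W$ be continuous. Choose a locally finite open cover $\{O_v\}$ of $M\setminus A$ such that $O_v$ lies in the ball of radius $r_v/2$ about a point $m_v\notin A$, where $r_v=e(m_v,A)$. Choose $a_v\in A$ with $e(m_v,a_v)<2r_v$. For $m\in O_v$ and $a\in A$, the triangle inequality gives
$$r_v\le2e(m,a),\qquad e(a_v,a)\le6e(m,a).\tag{2.1}$$
Let $N$ be the nerve of this cover, with the weak topology. A subordinate partition of unity defines a continuous map $p:M\setminus A\to N$.

For each $k\ge1$, take a locally finite open cover $\mathcal V_k$ of $W$ such that each $V\in\mathcal V_k$ lies in a set $B_{k,V}\in\mathcal B$ of diameter less than $1/k$. For a simplex $\sigma$ of $N$, let $C(\sigma)$ be the intersection of $W$ and all those $B_{k,V}$ for which
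$$kr_v\le1\quad\text{and}\quad g(a_v)\in V\qquad\text{for every vertex $v$ of $\sigma$.}$$
There are finitely many such pairs $(k,V)$, so $C(\sigma)\in\mathcal B$. This set contains $g(a_v)$ for each vertex $v$ of $\sigma$, and $C(\tau)\subseteq C(\sigma)$ when $\tau$ is a face of $\sigma$. Induction on skeleta now gives a continuous $q:N\to W$ with $q(\sigma)\subseteq C(\sigma)$ for all $\sigma$.

Extend $g$ by $q\circ p$. To check continuity at $a\in A$, fix $k$ and choose $V\in\mathcal V_k$ containing $g(a)$. By (2.1), if $m\notin A$ is close enough to $a$, then $kr_v\le1$ and $g(a_v)\in V$ whenever $m\in O_v$. So $q(p(m))$ lies in $B_{k,V}$, and is within $1/k$ of $g(a)$. ∎

The following notion mentions neither maps nor dimensions.

**Definition 3.** Let $\mathcal B$ be an $\cap$-base and $W\in\mathcal B$. A family $\mathcal G\subseteq\mathcal B_W$ is *star-closed* if it contains every $U\in\mathcal B_W$ which is covered by some members of $\mathcal G$ having a point in common. The base $\mathcal B$ is *reducible* if, for every non-empty $W\in\mathcal B$, every star-closed family $\mathcal G\subseteq\mathcal B_W$ which covers $W$ has $W$ as a member.

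Our main tool is the next lemma. Its second step is a successive approximation of the kind familiar from Michael's work [18].

**Lemma 2.** *If $\mathcal B$ is a reducible $\cap$-base of a completely metrizable space $X$, then every non-empty member of $\mathcal B$ is an AR.*

*Proof.* Fix a complete compatible metric. By Lemma 1, it suffices to prove the following for all $n\geq1$:

$(E_n)$ If $W\in\mathcal B$ and $\Delta$ is an $n$-simplex, every continuous $g:\partial\Delta\to W$ has a continuous extension $\Delta\to W$.

Fix $n\ge1$, and assume $(E_j)$ for $1\le j<n$.

A *dissection* of $\Delta$ is a finite family $\mathcal D$ of $n$-simplices with disjoint interiors and union $\Delta$. Its *frame* is $\bigcup_{\sigma\in\mathcal D}\partial\sigma$. The frame contains $\partial\Delta$ and meets each $\sigma\in\mathcal D$ exactly in $\partial\sigma$. Given a family $\mathcal U$ of subsets of $X$, call a map on $\partial\Delta$ *$\mathcal U$-fillable* if it extends continuously to the frame of some dissection $\mathcal D$ so that each $\partial\sigma$, $\sigma\in\mathcal D$, is mapped into a member of $\mathcal U$.

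*Step 1. If $\mathcal U\subseteq\mathcal B_W$ covers $W$, then every continuous map $\partial\Delta\to W$ is $\mathcal U$-fillable.*

Let $\mathcal G$ consist of those $U\in\mathcal B_W$ for which every continuous map from the boundary of an $n$-simplex into $U$ is $\mathcal U$-fillable. The trivial dissection shows that $\mathcal U\subseteq\mathcal G$. By reducibility, it is enough to show that $\mathcal G$ is star-closed.

Let $U\in\mathcal B_W$ be covered by members of $\mathcal G$ which all contain a point $z$, and let $g:\partial\Delta\to U$ be continuous. Finitely many of these members, say $G_1,\dots,G_m$, cover the range of $g$. Take a simplicial subdivision $T$ of $\partial\Delta$ so fine that $g$ maps each simplex into some $G_i$. For $\tau\in T$, put
$$G(\tau)=\bigcap\{G_i\mid g(\tau)\subseteq G_i\}.$$
Then $G(\tau)$ belongs to $\mathcal B$ and contains $z$ and $g(\tau)$. Moreover, $G(\tau')\subseteq G(\tau)$ when $\tau'$ is a face of $\tau$.

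Let $b$ be the barycenter of $\Delta$, and write $b\tau$ for the cone over $\tau$ with apex $b$. Put $g(b)=z$. In order of increasing dimension, extend $g$ over the cones $b\tau$ with $\dim\tau\le n-2$ so that $g(b\tau)\subseteq G(\tau)$. This is possible by the induction hypothesis, because $\dim b\tau<n$ and the boundary of $b\tau$ has already been mapped into $G(\tau)$.

The cones $b\tau$ with $\dim\tau=n-1$ form a dissection of $\Delta$, and $g$ is now defined on its frame. It maps the boundary of each such cone into some $G_i\in\mathcal G$, so each restriction $g|_{\partial(b\tau)}$ is $\mathcal U$-fillable. The resulting dissections of the cones together form a dissection of $\Delta$. The resulting extensions are defined on finitely many closed sets, and they agree with $g$ wherever two of these sets meet. Hence the original map is $\mathcal U$-fillable, and $U\in\mathcal G$.

*Step 2. Passage to the limit.*

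Let $g:\partial\Delta\to W$ be continuous. Put $\mathcal D_0=\{\Delta\}$, $g_0=g$ and $W_{0,\Delta}=W$. Suppose that we have a dissection $\mathcal D_k$, a continuous map $g_k$ on its frame, and sets $W_{k,\sigma}\in\mathcal B$ containing $g_k(\partial\sigma)$ for $\sigma\in\mathcal D_k$.

Apply Step 1 to each $g_k|_{\partial\sigma}$, using the cover of $W_{k,\sigma}$ by the members of $\mathcal B$ which have diameter less than $2^{-k-1}$ and closure inside $W_{k,\sigma}$. This gives a dissection $\mathcal D_{k+1}$ refining $\mathcal D_k$, a continuous extension $g_{k+1}$ of $g_k$ to its frame, and sets $W_{k+1,\tau}\in\mathcal B$ such that
$$g_{k+1}(\partial\tau)\subseteq W_{k+1,\tau},\qquad\operatorname{diam}W_{k+1,\tau}<2^{-k-1},\qquad\overline{W_{k+1,\tau}}\subseteq W_{k,\sigma}$$
whenever $\tau\in\mathcal D_{k+1}$ lies in $\sigma\in\mathcal D_k$.

For $s\in\Delta$, choose a decreasing sequence of simplices $\sigma_k\in\mathcal D_k$ containing $s$. By completeness, $\bigcap_kW_{k,\sigma_k}$ consists of one point $\bar g(s)\in W$. If $s$ lies in no frame, the sequence is unique. If $s$ lies in the frame of $\mathcal D_k$, then $s\in\partial\sigma_l$ for all $l\ge k$, so $\bar g(s)=g_k(s)$ for every choice of the sequence. Thus $\bar g$ is well defined and extends $g$.

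Every $\sigma\in\mathcal D_k$ containing $s$ occurs in such a sequence, so $\bar g(\sigma)\subseteq W_{k,\sigma}$. The union of the simplices of $\mathcal D_k$ containing $s$ is a neighborhood of $s$ in $\Delta$. For $k\ge1$, the values of $\bar g$ on this neighborhood are within $2^{-k}$ of $\bar g(s)$. Hence $\bar g$ is continuous, which proves $(E_n)$. ∎

## 3. ABSOLUTE RETRACTS AND EQUILIBRIA FROM TWO-POINT CONDITIONS

Let $\mathcal B(f)$ be the family of all sets
$$\{x\in X\mid f(x,y_j)<c_j,\ j=1,\dots,m\},\qquad m\ge0,\ y_j\in Y,\ c_j\in\mathbb R.$$
It contains $X$ and is closed under finite intersections. We show in two settings that it is a reducible $\cap$-base.

The first proof passes to a minimal set, as in Kirk's theorem [17]. The use of minimal sets to obtain topological triviality goes back to Wallace's acyclicity theorem [26].

**Theorem 1.** *Let $X$ be a metrizable space, and let $f:X\times Y\to\mathbb R$ satisfy the following:*

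(1) *each function $f(\cdot,y)$ is continuous;*

(2) *for some $y_0\in Y$, all the sets $\{x\mid f(x,y_0)\le c\}$, $c\in\mathbb R$, are compact.*

*Assume also one of the following conditions:*

(a) *every segment $[x_1,x_2]$ with $x_1\ne x_2$ has an inner point;*

(b) *$f$ is weak upward on $X$ (for instance, weak convexlike), and no point of $X$ is dominated.*

*Then $X$ and all non-empty members of $\mathcal B(f)$ are ARs. So is every non-empty set*
$$L=\{x\in X\mid f(x,y)\le c_y\ \text{ for all }y\in F\},\qquad c_y\in\mathbb R,$$
*where $F\subseteq Y$ is arbitrary in case* (a) *and finite in case* (b).

*Proof.* For $y_0\in Z\subseteq Y$, a *$Z$-set* will mean a non-empty set of the form
$$A=\{x\mid f(x,y)\le c_y\ \text{ for all }y\in Z\},\qquad c_y\in\mathbb R.$$
Such sets are compact by (1) and (2), so the intersection of a chain of $Z$-sets is a $Z$-set. Write $[a,b]_Z$ for the $Z$-set with $c_y=\max\{f(a,y),f(b,y)\}$. We first observe:

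$(*)$ If an open set $O$ contains a $Z$-set $A$, then $A\subseteq U\subseteq O$ for some $U\in\mathcal B(f)$.

Indeed, consider the compact sets $\{x\mid f(x,y)\le c_y+\varepsilon\text{ for all }y\in Z'\}$, where $\varepsilon>0$ and $Z'$ is a finite subset of $Z$ containing $y_0$. They are directed downward and have intersection $A$, so one of them lies in $O$. Making its inequalities strict gives $U$.

Next, no point is dominated in case (a) either. Suppose that $x'\ne x$ lies in $[x,x]$. Then $[x',x]=[x,x]=[a,x]$ for every $a\in[x,x]$, so $[x',x]$ has no inner point. Thus in both cases singletons are $Y$-sets, and $(*)$ shows that $\mathcal B:=\mathcal B(f)$ is an $\cap$-base.

To prove that it is reducible, let $W\in\mathcal B$ be non-empty, and let $\mathcal G\subseteq\mathcal B_W$ be a star-closed cover of $W$. Call a set *bad* if it lies in no member of $\mathcal G$. It suffices to show that no pair $\{p,q\}\subseteq W$ is bad. For then the members of $\mathcal G$ containing a fixed $p$ cover $W$, whence $W\in\mathcal G$.

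Suppose that $\{p,q\}\subseteq W$ is bad. In case (a), put $Z=Y$. In case (b), cover the compact set $[p,q]\subseteq W$ by sets $G_1,\dots,G_m\in\mathcal G$. Then choose a finite set $Z$ which contains $y_0$ and the points of $Y$ used to define $G_1,\dots,G_m$. By compactness, we may take $Z$ so large that $[p,q]_Z\subseteq\bigcup_jG_j$.

The intersection of a chain of bad $Z$-sets is bad, since an open set containing the intersection contains a member of the chain. By Zorn's lemma, there is a minimal bad $Z$-set $A\subseteq[p,q]_Z$. Put $c_y=\max_{x\in A}f(x,y)$ for $y\in Z$, so that
$$A=\{x\mid f(x,y)\le c_y\text{ for all }y\in Z\}.$$
We claim that there is $z\in A$ with the following property:

$(\dagger)$ For every $x\in A$, some $y\in Z$ satisfies $\max\{f(z,y),f(x,y)\}<c_y$.

*Case* (a). Since $\mathcal G$ covers $W$, the set $A$ is not a singleton. If $A=[x_1,x_2]$ for some $x_1,x_2$, then $x_1\neq x_2$, and we take for $z$ an inner point of $A$. If $A$ is not a segment, we take any $z\in A$. In both situations $[z,x]\ne A$ for every $x\in A$. If $(\dagger)$ failed at $x$, we would have $\max\{f(z,y),f(x,y)\}=c_y$ for all $y$, and hence $[z,x]=A$.

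*Case* (b). For $x\in A$, let $I(x)=\{y\in Z\mid f(x,y)<c_y\}$. Given $x_1,x_2\in A$, apply Definition 2 with the test set $Z$. The resulting point $x_0$ lies in $A$, and $I(x_0)\supseteq I(x_1)\cup I(x_2)$. As $Z$ is finite, there is $z\in A$ with $I(z)\supseteq I(x)$ for all $x\in A$.

It remains to see that each $I(x)$ is non-empty. The point $x$ lies in some $G_j$, which is defined by upper bounds on functions $f(\cdot,y)$ with $y\in Z$. If $I(x)$ were empty, $x$ would maximize all these functions on $A$. Then $A\subseteq G_j$, although $A$ is bad. This proves the claim.

By $(\dagger)$, for each $x\in A$ the $Z$-set $[z,x]_Z$ is a proper subset of $A$. By minimality, it lies in some $G_x\in\mathcal G$. The open sets $G_x$ cover $A$, so $(*)$ gives $U\in\mathcal B$ with $A\subseteq U\subseteq\bigcup_xG_x\subseteq W$. All the $G_x$ contain $z$, and therefore $U\in\mathcal G$. This contradicts the badness of $A$.

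Hence $\mathcal B$ is reducible. By (1) and (2), the metrizable space $X$ is locally compact, so it is completely metrizable. Lemma 2 gives the first assertion.

Finally, $L$ is closed, so the restriction of $f$ to $L\times Y$ satisfies (1) and (2). It inherits (a), because $L$ contains the segment between any two of its points. When $F$ is finite it inherits (b), because $F$ can be added to every test set. The first assertion therefore applies to $L$. ∎

**Remark 1.** Condition (2) is automatic when $X$ is compact. Conditions (a) and (b) are unchanged if each $f(\cdot,y)$ is composed with its own strictly increasing function.

**Remark 2.** Under the hypotheses of Theorem 1, continuous choices of intermediate points exist automatically. Let $x_1,\dots,x_m\in X$, and let $F$ be as in the theorem. Then there is a continuous map $\varphi$ from the standard simplex in $\mathbb R^m$ into $X$, sending the $j$-th vertex to $x_j$, such that
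$$f(\varphi(\lambda),y)\le\max\{f(x_j,y)\mid\lambda_j>0\}\quad\text{for all }y\in F.$$
Indeed, the sets $L_J=\{x\mid f(x,y)\le\max_{j\in J}f(x_j,y)\text{ for all }y\in F\}$ are ARs which increase with the non-empty index set $J$. So $\varphi$ can be defined face by face, mapping the face spanned by $J$ into $L_J$.

We now remove all compactness. It is replaced by completeness and a uniform bound on the position of $x_0$.

**Theorem 2.** *Let $(X,d)$ be a complete metric space, let $0<\theta<1$, and let $f:X\times Y\to\mathbb R$ satisfy the following:*

(1) *the functions $f(\cdot,y)$ are continuous and include all the distance functions $d(\cdot,p)$, $p\in X$ (for instance, $Y=X$ and $f=d$);*

(2) *given $x_1,x_2\in X$, a finite set $F\subseteq Y$ and $\varepsilon>0$, there is $x_0\in X$ such that*
$$f(x_0,y)\le\max\{f(x_1,y),f(x_2,y)\}+\varepsilon\quad\text{for all }y\in F$$
*and*
$$\max\{d(x_0,x_1),d(x_0,x_2)\}\le\theta\,d(x_1,x_2).\tag{3.1}$$

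*Then $X$ and all non-empty members of $\mathcal B(f)$ are ARs.*

*Proof.* By (1), $\mathcal B:=\mathcal B(f)$ is an $\cap$-base containing all open balls $B(p,r)$. Condition (2) says precisely that every member of $\mathcal B$ containing $x_1$ and $x_2$ contains a point $x_0$ satisfying (3.1).

Let $W\in\mathcal B$ be non-empty, let $\mathcal G\subseteq\mathcal B_W$ be a star-closed cover of $W$, and suppose that $W\notin\mathcal G$. Again call a set *bad* if it lies in no member of $\mathcal G$. Since $\mathcal G$ is star-closed, we have:

$(\ddagger)$ If $U\in\mathcal B_W\setminus\mathcal G$ and $p\in U$, then $\{p,q\}$ is bad for some $q\in U$.

Choose a bad pair $\{p_0,q_0\}\subseteq W$. By slightly lowering the constants which define $W$, we obtain $U_0\in\mathcal B$ with $p_0,q_0\in U_0$ and $\overline{U_0}\subseteq W$. Fix $\theta<\eta<1$.

Suppose that $U_k\in\mathcal B_W$ contains a bad pair $\{p_k,q_k\}$. The number $r_k=d(p_k,q_k)$ is positive, because $\mathcal G$ covers $W$. Choose $p_{k+1}\in U_k$ within $\theta r_k$ of both $p_k$ and $q_k$, and put
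$$U_{k+1}=U_k\cap B(p_{k+1},\eta r_k).$$
This set contains the bad pair $\{p_k,q_k\}$, so it does not belong to $\mathcal G$. By $(\ddagger)$, there is $q_{k+1}\in U_{k+1}$ such that $\{p_{k+1},q_{k+1}\}$ is bad. In particular, $r_{k+1}<\eta r_k$.

The sets $U_k$ decrease and their diameters tend to $0$. By completeness, their closures have a common point, which lies in $\overline{U_0}\subseteq W$. A member of $\mathcal G$ containing this point is open, so it contains $U_k$ for large $k$. This is impossible, since $U_k$ contains a bad pair. Hence $\mathcal B$ is reducible, and Lemma 2 applies. ∎

Taking $f=d$ in the two theorems gives the following strengthening of Theorem B.

**Corollary 1.** *A non-empty metric space $(X,d)$ is an AR in each of the following cases:*

(i) *Closed balls are compact, and for any $x_1\ne x_2$ there is $x_0$ such that $d(x_0,y)\le\max\{d(x_1,y),d(x_2,y)\}$ for all $y\in X$, with strict inequality for $y=x_1$ and $y=x_2$. This includes compact spaces with normal structure.*

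(ii) *$X$ is complete and has uniform normal structure.*

(iii) *$X$ is complete, and any two points have a metric midpoint which lies in every closed ball containing both. This includes complete geodesic spaces with convex balls.*

(iv) *$X$ is complete and $d$ is weak convexlike.*

*In each case, every continuous self-map of $X$ with relatively compact range has a fixed point.*

*Proof.* A segment $[a,b]$ is an intersection of closed balls. Its diameter is $d(a,b)$, since for $u,v\in[a,b]$,
$$d(u,v)\le\max\{d(a,v),d(b,v)\}\le d(a,b).$$
Thus normal structure gives the point $x_0$ in (i), and uniform normal structure gives condition (2) of Theorem 2.

In case (i), put $r=\max_id(x_0,x_i)<d(x_1,x_2)$. Testing with $y=x_0$ shows that $d(x,x_0)\le r$ for every $x\in[x_1,x_2]$. Hence $[x_0,x]$ has smaller diameter than $[x_1,x_2]$. So $x_0$ is an inner point, and Theorem 1 applies.

In cases (iii) and (iv), Theorem 2 applies with $\theta=\frac12$. For (iv), take $\lambda=\frac12$ and add $x_1,x_2$ to the test set. ∎

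**Remark 3.** Case (iv) covers Example 1, where every segment is trivial; that space is known to be an AR [2]. Also, if $d$ satisfies the hypotheses of Theorem 2, then so does $d^\alpha$ for $0<\alpha<1$, with the constant $\theta^\alpha$. So Theorem 2 needs neither midpoints nor rectifiable curves.

**Remark 4.** Case (i) has a stable converse: a non-empty compact metrizable space $X$ is an AR if and only if $X\times[0,1]^{\mathbb N}$ has a compatible metric satisfying (i). Sufficiency holds because $X$ is a retract of this product. For necessity, the product of a compact AR with the Hilbert cube is homeomorphic to the Hilbert cube [3], which embeds as a compact convex subset of $\ell^2$.

We turn to games. Write $x_{-i}$ for the strategies of the players other than $i$. The deduction below from the topology of best replies follows Debreu [4].

**Theorem 3.** *Let $X_1,\dots,X_n$ be non-empty compact metrizable spaces, and let $u_1,\dots,u_n$ be continuous real functions on $X=\prod_iX_i$. Suppose that for each $i$ there is a function $f_i:X_i\times Y_i\to\mathbb R$ such that:*

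(1) *the functions $f_i(\cdot,y)$ are continuous and include all the functions $-u_i(\cdot,x_{-i})$;*

(2) *$f_i$ satisfies condition* (a) *or* (b) *of Theorem 1.*

*Then there is $\bar x\in X$ such that*
$$u_i(\bar x)\ge u_i(x_i,\bar x_{-i})\quad\text{for all } i \text{ and all } x_i\in X_i.$$

*Proof.* By Theorem 1, each $X_i$ is an AR. The set $T_i(x)$ of maximizers of $u_i(\cdot,x_{-i})$ is a non-empty sublevel set of one of the functions $f_i(\cdot,y)$, so it is a compact AR. Finite products of ARs are ARs. Hence $T(x)=\prod_iT_i(x)$ defines a correspondence on the compact AR $X$ with compact contractible values. Its graph is closed, since the $u_i$ are continuous.

By the Eilenberg–Montgomery theorem [6], a correspondence from a compact metric AR to itself with closed graph and non-empty acyclic values has a fixed point. Any $\bar x\in T(\bar x)$ is as required. ∎

**Remark 5.** With $f_i=-u_i$, condition (2) concerns only the preferences of player $i$. It holds, for instance, if $-u_i$ is weak convexlike on $X_i$ and no strategy is dominated in the sense of Definition 1.

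Theorem 3 also admits a player whose payoff is quasi-concave on a compact metrizable convex subset of a Hausdorff locally convex space. For such a player, adjoin the continuous linear functionals to the functions $-u_i(\cdot,x_{-i})$. The segments are then the usual ones, so (a) holds. Players of the two kinds may occur in the same game.

The next example shows that "inner point" in (a) cannot be weakened to "third point". It also shows that connectedness of intersections of sublevel sets, the usual hypothesis of topological minimax theorems, is not enough.

**Example 2.** Let $X=Y$ be the unit sphere $S^n$, $n\ge1$, with angular metric $\rho$, and let $f=d=\min\{\rho,\pi/2\}$. A closed ball for $d$ is either a cap of radius less than $\pi/2$ or the whole sphere. So all intersections of closed balls are connected, and every segment with two distinct ends is infinite. Yet the antipodal map has no fixed point. Condition (a) fails because $[x,-x]=S^n$ for every $x$, so that every point is an end of this segment.

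The coercive condition cannot be dropped from Theorem 1, and (3.1) cannot be replaced by a strict inequality with $\theta=1$.

**Example 3.** Let $X=Y=[0,1]$, and let $f=d$, where $d(s,s)=0$ and $d(s,t)=1+|s-t|$ for $s\ne t$. This is a complete metric. The segments are the usual intervals. For $x_1\ne x_2$, the point $x_0=(x_1+x_2)/2$ satisfies
$$d(x_0,y)<\max\{d(x_1,y),d(x_2,y)\}\quad\text{for all }y\in Y.$$
Thus both (a) and (b) hold, but $X$ is discrete and hence not an AR.

Finally, a single dominated point can destroy the conclusions of Theorems 1 and 3 for a weak upward function.

**Example 4.** Let $X=[0,1]\cup\{a\}$, with $a$ isolated, and let $Y=[-1,1]$. Put
$$f(s,t)=|s-t|\quad(s\in[0,1]),\qquad f(a,t)=\max\{t,0\}.$$
Then $f$ is continuous and weak upward on $X$. Indeed, for two points of $[0,1]$ take their midpoint; for $a$ and $s>0$ take $s/2$; and for $a$ and $0$ take $a$. The only dominated point is $0$, and $X$ is disconnected.

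Let $k(a)=1$ and $k(s)=-1$ for $s\in[0,1]$, and consider the game with $u_1=-f$ and $u_2(x,t)=-|t-k(x)|$. The function $-u_2$ satisfies both (a) and (b) on $Y$. In an equilibrium we must have $t=k(x)=\pm1$. But the only best reply to $t=1$ is $x=1$, where $k=-1$, and the only best reply to $t=-1$ is $x=a$, where $k=1$. So there is no equilibrium.

Example 2 and Remark 4 suggest two problems which we leave open.

**Question.**

(i) The metric in Example 2 is not a length metric. Must a complete length space be contractible if all its finite intersections of open balls are connected?

(ii) Does every compact contractible polyhedron have a compatible metric satisfying Corollary 1(i)?
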